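\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}

\begin{document}

\title{Multi-Player Bandits: A Pigeonhole Approach to Trekking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the main theorem of Hanawal and Darak, which gives constant bounds on the regret and collisions of the Static Trekking algorithm for $N$ players who do not know $N$ and cannot communicate. The theorem assumes only a gap between the $N$th and $(N+1)$th best arms. We show that it is false as printed: players who order two poor arms differently can stay on poor arms forever. We then prove it, with the original hypothesis and constants, after replacing the trekking subroutine by one in which every test leaves a player locked on the tested arm. The players still do not estimate $N$, and they reach the best arms by the pigeonhole principle. For the original subroutine we obtain the same bounds from a single timing inequality whenever the players' rankings agree. The $\tilde{O}(\sqrt{xT})$ bound for $T$ rounds with $x$ arrivals and departures follows in a few lines.
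\end{abstract}

\section{Introduction}
\label{sec:intro}

In a multi-player multi-armed bandit, $N$ players repeatedly choose among $K$ arms of unknown quality, and an arm pays only when a single player chooses it. The model describes radios that share a set of channels without a controller. The players should end up on the $N$ best arms, one on each, and they should collide rarely on the way, since a collision costs a radio both a packet and energy.

Hanawal and Darak \cite{HD} proposed the Static Trekking (ST) algorithm for this problem. The players first spread out over the arms and rank them. Each player then `treks': she keeps a reserved arm, tests other arms, and eventually locks on one. No player has to estimate $N$. The main result \cite[Thm.~1]{HD} bounds the regret and the number of collisions by explicit constants, assuming a known lower bound on the gap between the $N$th and $(N+1)$th best arms.

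Under this assumption the players learn to put the same $N$ arms first, but their rankings may otherwise differ. The analysis of trekking in \cite[Lemma~3]{HD} treats the rankings as identical. This matters: the theorem is false as printed, so either its subroutine or its hypothesis has to change. We give a short proof for each choice. Our results are the following.
\begin{itemize}
\item We keep the hypothesis and all the constants, and replace the trekking subroutine by one that we call TrekP (Theorem~\ref{thm:main}(a)). Each test locks some player on the tested arm. Hence nobody makes more than $N$ tests, and only the top $N$ arms are ever tested.
\item We keep the original subroutine TrekU and all the constants, and assume that the rankings agree (Theorem~\ref{thm:main}(b)). They do agree, with the required probability, if the known lower bound applies to every gap.
\item We show that with neither change the regret can be linear with probability at least $1/32$, however long the players learn (Proposition~\ref{prop:counter}).
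\item We deduce the bound of \cite[Thm.~3]{HD} for a changing set of players, without its restriction on arrival times (Theorem~\ref{thm:dyn}).
\end{itemize}

\subsection{Related Work}
The Musical Chairs algorithm of Rosenski, Shamir and Szlak \cite{RSS} achieves constant regret with high probability by estimating $N$ from random collisions. The notion of an $\epsilon$-correct ranking, its analysis by Hoeffding's inequality, and the use of epochs come from that paper. Sequential hopping is used in \cite{Joshi}. Trekking was introduced in \cite{WiOpt} and developed in \cite{HD,KDHY}. The analysis in \cite{KDHY} has the same three steps as that in \cite{HD}, in a model with sensing and distinct means.

Boursier and Perchet \cite{BP} use a deterministic schedule of collisions to count and number the players. This offers another way to cope with differing rankings, at the price of the counting step that trekking was designed to avoid. The observation that a random choice is collision-free with probability at least $1/K$ is standard in this line of work \cite{BP,Shi}. See \cite{Survey} for a survey.

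TrekP borrows two ideas. Going down the ranking from the top is the idea of the subroutine TrekD in \cite{HD}. Letting one player test arms while the others hold theirs appears in \cite{AM,DH}, and in \cite{DH} the turns are assigned by arm number. What we add is the rule that a player who is hit on her reserved arm locks there, and the counting argument that this rule permits. We do not know of an earlier use of this rule, or of an earlier counterexample. All our statements about \cite{HD} refer to its arXiv version; we have not compared the text of the journal version.

\noindent
{\bf Organization of the paper:} Section~\ref{sec:setup} fixes the model. Section~\ref{sec:static} describes the algorithm and states the main theorem and the counterexample. Section~\ref{sec:dyn} treats arrivals and departures, and Section~\ref{sec:concl} concludes. The appendix contains the proofs.

\section{Problem Setup}
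\label{sec:setup}

There are $K\ge2$ arms, numbered $1,\dots,K$, and $N\le K$ players. Rewards lie in $[0,1]$ and are independent across plays. Those of arm $k$ have a fixed distribution with mean $\mu_k$. In round $t$ player $j$ plays an arm $I_{j,t}$ and observes $\eta_{j,t}$, which is $1$ if another player chose the same arm and $0$ otherwise. She receives a reward only if $\eta_{j,t}=0$.

Write $\mu_{(1)}\ge\dots\ge\mu_{(K)}$ for the sorted means, and put
\[
\Delta=\mu_{(N)}-\mu_{(N+1)},\qquad
\Delta_m=\min_{k<K}\,(\mu_{(k)}-\mu_{(k+1)}),
\]
with $\Delta=\infty$ if $N=K$. We assume $\Delta>0$. The top $N$ arms are called \emph{good} and the others \emph{bad}. As in \cite{HD}, the expected regret and the number of collisions in $T$ rounds are
\begin{align*}
R&=\sum_{t=1}^T\sum_{j=1}^N\bigl(\mu_{(j)}-\mu_{I_{j,t}}(1-\eta_{j,t})\bigr),\\
C&=\sum_{t=1}^T\sum_{j=1}^N\eta_{j,t}.
\end{align*}
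Both depend on the arms played and are therefore random.

Call a play \emph{wasted} if it collides or is on a bad arm, and let $W$ be the number of wasted plays. In a round with $w$ wasted plays, exactly $w$ good arms go unrewarded, and each has mean at most $1$. Hence
\begin{equation}
\label{eq:waste}
R\le W\qquad\text{and}\qquad C\le W.
\end{equation}

\section{Static Trekking Algorithm}
\label{sec:static}

\subsection{ST Algorithm}
Fix $\epsilon>0$ and $\delta\in(0,1)$. The constants of \cite{HD} are
\[
T_{rh}=\left\lceil\frac{\log\frac{\delta}{2K}}{\log\left(1-\frac1{4K}\right)}\right\rceil,
\qquad
T_{tr}=\frac{K^2-(N-1)^2}{2}+1,
\]
and a number
\begin{equation}
\label{eq:Tsh}
T_{sh}\ge\frac{2K}{\epsilon^2}\log\frac{4KN}{\delta}.
\end{equation}
The theorem in \cite{HD} is stated with equality in (\ref{eq:Tsh}), and $T_{sh}$ is then redefined with $K$ in place of $N$ so that the players can compute it. Inequality (\ref{eq:Tsh}) covers both choices.

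{\bf Learning phase:} This phase has $T_0=T_{rh}+\lfloor T_{sh}\rfloor$ rounds. A player chooses arms uniformly at random until her first collision-free play. From then on she hops sequentially, adding $1$ modulo $K$ to her arm in every round. At the end she ranks the arms by the averages of the rewards from her collision-free plays. The arm that she played in round $T_0$ is her \emph{starting arm} and her first \emph{reserved arm}.

All players then run the same one of the following two subroutines. In both, a \emph{locked} player plays her reserved arm forever.

{\bf Original trekking (TrekU):} Each player numbers the arms by her ranking, $1$ being the best. If her reserved arm is $1$, she locks. If it is $j+1$, she tests arm $j$ by playing it for $j$ rounds. At the first collision she abandons the test and locks on $j+1$. If there is no collision, $j$ becomes her reserved arm and she continues.\footnote{We follow the text and the proofs of \cite{HD}. Its pseudo-code differs in the bookkeeping of TrekU, and it includes collided plays in the denominator of an average. Proposition~\ref{prop:counter} holds under either reading.}

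{\bf Pigeonhole trekking (TrekP):} Time is divided into cycles of $K$ rounds. The player with starting arm $a$, in the original numbering, has her turn in round $a$ of every cycle. If she is unlocked at her turn in cycle $r$, she tests the $r$th arm of her ranking by playing it once. In every other round she plays her reserved arm. A tester who meets nobody locks on the tested arm. A player who is hit on her reserved arm locks there. See Algorithm~\ref{alg:trekp}.

\begin{algorithm}[!t]
\caption{Pigeonhole Trekking (TrekP)}
\label{alg:trekp}
\begin{algorithmic}[1]
\STATE Input: ranking $\pi$, starting arm $a$
\STATE Set the reserved arm $J\leftarrow a$
\FOR{$r=1,\dots,K$}
\FOR{$s=1,\dots,K$}
\IF{unlocked and $s=a$}
\STATE Play $\pi(r)$; if no collision, set $J\leftarrow\pi(r)$ and lock
\ELSE
\STATE Play $J$; if collision, lock
\ENDIF
\ENDFOR
\ENDFOR
\STATE Play $J$ in all remaining rounds
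\end{algorithmic}
\end{algorithm}

\subsection{Analysis of ST Algorithm}

\begin{defn}[\cite{RSS}]
A ranking is $\epsilon$-correct if it puts arm $k$ before arm $l$ whenever $\mu_k-\mu_l\ge\epsilon$.
\end{defn}

\begin{thm}
\label{thm:main}
Let $0<\epsilon<\Delta$ and $\delta\in(0,1)$. There is an event of probability at least $1-\delta$ on which the bounds
\begin{align}
R&\le N\bigl(T_{rh}+T_{sh}(1-N/K)+T_{tr}\bigr),\label{eq:R}\\
C&\le NT_{rh}\label{eq:C}
\end{align}
hold for every $T$ in each of the following cases:
\begin{itemize}
\item[(a)] the players run ST with TrekP;
\item[(b)] the players run ST with TrekU and their rankings agree.
\end{itemize}
If $\epsilon<\Delta_m$, the rankings always agree on this event.
\end{thm}

Bound (\ref{eq:R}) is the regret bound of \cite[Thm.~1]{HD}, and (\ref{eq:C}) is slightly better than its collision bound $NT_{rh}+4N$. That theorem asserts (b) without the condition on the rankings. The next result shows that the condition cannot simply be dropped.

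\begin{prop}
\label{prop:counter}
There is an instance with $K=4$, $N=2$ and $\Delta=1/2$ on which, for every learning length $T_0\ge4$, ST with TrekU has $R\ge T-T_0$ for all $T$ with probability at least $1/32$. In particular, \cite[Thm.~1]{HD} fails for $\delta<1/32$.
\end{prop}

\subsection{Comparison with the Original Proof}

{\bf Learning phase:} The proof in \cite{HD} uses two lemmas. The first separates collisions with random hoppers from collisions with sequential hoppers, and the second sums over the possible sample sizes. We need neither step. Some arm is free whatever the other players do, and the sample sizes are constants once the random choices are fixed. These are standard observations. They also show that random hopping ends $K$ rounds earlier than budgeted, which pays for all rounding and for all collisions during trekking.

{\bf Trekking phase:} This is where the argument changes. TrekU keeps players apart by the lengths of their tests, so its analysis has to compare the timetables of players who move at once. In \cite{HD} this is explained for the top three arms and then used in general; Lemma~\ref{lem:treku} supplies a proof. The correctness of TrekP involves no waiting times and no common ranking. It follows from one fact: $i$ tests by the same player leave at least $i$ players locked. The price is up to $N(N-1)$ collisions during trekking instead of $2(N-1)$, which stays within (\ref{eq:C}). The complete proof of part (a) consists of Lemmas~\ref{lem:learn} and~\ref{lem:trekp} and the addition of their bounds.

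\section{Epoch Based Dynamic Trekking Algorithm}
\label{sec:dyn}

Now let players arrive and leave, with $N_t\le K$ of them present in round $t$. Define the good arms, $R$, $C$ and $W$ using $N_t$ in round $t$; then (\ref{eq:waste}) still holds. Suppose that there are at most $x$ arrivals and departures in total, where $1\le x\le T$, at arbitrary times fixed in advance.

The Dynamic Trekking (DT) algorithm of \cite{HD} uses a common clock to restart ST in epochs of $T_{ep}$ rounds. Compute $T_0$ from equality in (\ref{eq:Tsh}), with $K$ in place of $N$ and with $\delta/T$ in place of $\delta$ throughout. Put
\[
L=T_0+K^2/2+1,\qquad T_{ep}=\left\lceil\sqrt{TKL/(2x)}\right\rceil,
\]
so that $T_0+T_{tr}\le L$ for any number of players.

\begin{thm}
\label{thm:dyn}
Let $0<\epsilon<\Delta_m$. With probability at least $1-\delta$, DT with either subroutine satisfies
\[
\max(R,C)\le KL\lceil T/T_{ep}\rceil+xKT_{ep}.
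\]
For fixed $K$, $\epsilon$ and $\delta$, this is $O(\sqrt{xT\log T})$.
\end{thm}

This gives \cite[Thm.~3]{HD}, though not the finer dependence on $K$ in \cite[Prop.~1]{HD}. The proof writes off every epoch in which the set of players changes, as also suggested in \cite{BP}, so arrivals and departures need no separate analysis.

\section{Conclusions and Future Directions}
\label{sec:concl}

The bounds claimed for Static Trekking hold under the single gap assumption once every test is made to lock a player, and the reason is the pigeonhole principle. The original subroutine meets the same bounds when the rankings agree, and can fail when they do not. We have not examined the epoch-free algorithm of \cite{HD}. TrekP takes its turns from a common clock, and it would be interesting to find an equally short argument for players who have none.

\appendix

\subsection*{Proof of Theorem \ref{thm:main}}

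We use one lemma for the learning phase and one for each subroutine. The only outside result is Hoeffding's inequality \cite{Hoeffding}: the average of $n$ independent $[0,1]$-valued variables differs from its expectation by $u$ or more with probability at most $2e^{-2nu^2}$.

\begin{lemma}
\label{lem:learn}
With probability at least $1-\delta$, the learning phase ends with distinct starting arms and $\epsilon$-correct rankings, has at most $N(T_{rh}-K)$ collisions, and wastes at most $N(T_{rh}+T_{sh}(1-N/K))$ plays.
\end{lemma}

\noindent{\bf Proof:}
Put $\tau=T_{rh}-K$. Since $-\log(1-y)\le2y$ for $0\le y\le1/2$, we have $T_{rh}\ge2K\log(2K/\delta)$. Since $\log(2K/\delta)>1$, it follows that $\tau\ge K\log(2K/\delta)$.

In any round the other players cover at most $K-1$ arms. So a random hopper is alone with probability at least $1/K$, whatever happened before. Hence all players hop sequentially after round $\tau$, except with probability $Ne^{-\tau/K}\le\delta/2$. The arms played in this phase do not depend on the rewards, so we may fix any random choices for which this event occurs.

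Sequential hoppers never meet, because each begins alone on her arm and all move by the same shift. Thus there is no collision after round $\tau$. The remaining $K+\lfloor T_{sh}\rfloor$ rounds contain $m=\lfloor T_{sh}/K\rfloor+1\ge T_{sh}/K$ full sweeps of the arms. Each player therefore wastes at most
\[
T_0-mN\le T_{rh}+T_{sh}(1-N/K)
\]
plays. Each of the $NK$ estimates is the average of a fixed number, at least $m$, of independent rewards. By (\ref{eq:Tsh}), all their errors are less than $\epsilon/2$, except with probability $2NKe^{-m\epsilon^2/2}\le\delta/2$. In that case every ranking is $\epsilon$-correct.
\hfill\IEEEQED

\begin{lemma}
\label{lem:trekp}
Suppose that the starting arms are distinct and that every ranking lists the good arms first. Then TrekP has at most $N(N-1)$ collisions and wastes at most $NT_{tr}$ plays.
\end{lemma}

\noindent{\bf Proof:}
In each round at most one player tests, and the others play their reserved arms. A tester moves only to an arm that no other player holds, so the reserved arms stay distinct. After a test, some player is locked on the tested arm: the tester if there was no collision, and the holder otherwise. Nobody locks in any other way. Since a player's tests are on different arms,
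\begin{equation}
\label{eq:pigeon}
\text{after her $i$th test, at least $i$ players are locked.}
\end{equation}
So every player locks after at most $N$ tests. Hence only good arms are tested, and the players end on distinct good arms.

It remains to count. Number the players in the order in which they lock. By (\ref{eq:pigeon}), player $i$ is locked by the end of cycle $i$, and at most $i-1$ of her tests collide. This gives at most $\sum_{i=1}^N2(i-1)=N(N-1)$ collisions.

Every other wasted play is on a bad starting arm. Player $i$ makes at most $i(K-1)$ such plays, because she is on a good arm at each of her turns. Let $b$ players start on bad arms. Their numbers sum to at most $b(2N+1-b)/2$. With $D=K-N$ we have $b\le D$, so $b(K-1)\le D(N-1+b)$, and
\begin{align*}
&b(K-1)(2N+1-b)\\
&\quad\le ND(K-1)+D(N-1+b)(N+1-b)\\
&\quad\le ND(K+N-1).
\end{align*}
Thus at most $ND(K+N-1)/2$ plays are on bad arms. The collisions add at most $N(N-1)\le N(K+N-1)/2$. The total is at most $N(D+1)(K+N-1)/2=N(T_{tr}-1)$.
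\hfill\IEEEQED

\medskip
The next lemma is needed only for part (b).

\begin{lemma}
\label{lem:treku}
Suppose that the starting arms are distinct and that all players have the same ranking, which lists the good arms first. Then TrekU has at most $2(N-1)$ collisions and wastes at most $NT_{tr}$ plays.
\end{lemma}

\noindent{\bf Proof:}
Number the arms by the common ranking, and count rounds from the start of trekking. For $j\le a$ put $d(a,j)=\sum_{k=j}^{a-1}k$. Unless a collision stops her, a player who starts on $a$ tests arm $j<a$ in the $j$ rounds ending with round $d(a,j)$. If her final arm is $j$, she is locked on it from round $d(a,j)+j$ at the latest, because her failed test takes at most $j-1$ rounds (there is none if $j=1$).

For two players who start on $a<a'$, and any $j\le a$,
\[
d(a',j)\ge d(a,j)+a\ge d(a,j)+j.
\]
So their tests of an arm never overlap. Also, if the first player ends on $j$, the second cannot complete a test of $j$, and she ends on an arm with a larger number. Hence every meeting is between one unlocked and one locked player. In particular, a player ends on $j>1$ only if another ends on $j-1$. The $N$ distinct final arms are therefore $1,\dots,N$. There is one meeting for each final arm $j>1$, which makes $2(N-1)$ collisions.

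The player who ends on $j$ starts on some $a\le K-N+j$, since $N-j$ players start on arms with larger numbers. So $d(a,j)+j-1$ is a sum of at most $K-N+1$ distinct integers from $\{0,\dots,K-1\}$. It is at most $\sum_{k=N-1}^{K-1}k\le T_{tr}-1$, the sum that appears in \cite[Lemma~3]{HD}. Hence no play is wasted after round $T_{tr}$.
\hfill\IEEEQED

\medskip
\noindent{\bf Proof of Theorem \ref{thm:main}:}
Take the event of Lemma~\ref{lem:learn}. Since $\epsilon<\Delta$, every ranking lists the good arms first. If $\epsilon<\Delta_m$, every ranking is the true one. Lemma~\ref{lem:trekp} in case (a), or Lemma~\ref{lem:treku} in case (b), shows that trekking adds at most $NK$ collisions and $NT_{tr}$ wasted plays. Adding the bounds of Lemma~\ref{lem:learn} gives (\ref{eq:C}) and, by (\ref{eq:waste}), also (\ref{eq:R}).
\hfill\IEEEQED

\subsection*{Proof of Proposition \ref{prop:counter}}

Let the rewards of arms $1,2,3,4$ be uniform on $[0.9,1]$, $[0.7,0.8]$, $[0,0.5]$ and $[0,0.5]$, respectively. With probability $2/16$, the players' first choices are the two arms that $T_0-1$ shifts carry to arms $3$ and $4$. Condition on such choices. The players then learn without colliding, sample every arm, and start trekking from arms $3$ and $4$.

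Both players rank arm $1$ first and arm $2$ second. For each player, the difference between her estimates of arms $3$ and $4$ has a continuous distribution that is symmetric about $0$. The two differences are independent. So with probability $1/4$ each player ranks her own starting arm third. Both then test arm $2$ in round $T_0+1$, collide, and lock on arms $3$ and $4$.

On this event, of probability $1/32$, every round after $T_0$ has regret at least $0.95+0.75-0.5>1$. No round has negative regret, so $R\ge T-T_0$.
\hfill\IEEEQED

\medskip
{\bf Remark:} The rankings in this example are $\epsilon$-correct, so conditioning on successful learning does not help. Nor is the tie essential. Fix $\epsilon<1/2$ and $\delta<1/32$, and hence $T_0$. A small upward shift of arm $3$ makes the means distinct and changes the law of the finitely many samples arbitrarily little in total variation. The regret is then still linear with probability greater than $\delta$.

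\subsection*{Proof of Theorem \ref{thm:dyn}}

The set of players changes in at most $x$ epochs, and each of these wastes at most $KT_{ep}$ plays. Every other epoch is a static game. By Lemmas~\ref{lem:learn}--\ref{lem:treku}, it wastes at most $KL$ plays, except with probability $\delta/T$. There are $\lceil T/T_{ep}\rceil\le T$ epochs, so a union bound and (\ref{eq:waste}) give the stated inequality. Finally, $L=O(\log T)$ and $x\le\sqrt{xT}$, so both of its terms are $O(\sqrt{xT\log T})$.
\hfill\IEEEQED

\end{document}
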